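\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\vr}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title{An Elementary Convergence Proof for Matrix-free\\ Monolithic Multigrid Methods for Stokes\\ and Generalized Stokes Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jodlbauer, Langer, Wick, and Zulehner proved the smoothing property of Uzawa-type smoothers with Chebyshev-Jacobi blocks for $\mathcal{Q}_k$-$\mathcal{Q}_{k-1}$ discretizations of the (generalized) Stokes problem with Dirichlet conditions on uniformly refined meshes.
We give a simpler proof, which uses no inf-sup condition.
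An energy identity replaces the abstract theory of Sch\"oberl and Zulehner, and one chain of inequalities covers all three diagonal approximations of the Schur complement.
Under the usual assumptions of inf-sup stability, full elliptic regularity, and sufficiently many smoothing steps, we deduce level-independent convergence of the two-grid method and the W-cycle.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The boundary value problem
\begin{equation}
\label{eqn:Stokes}
 -\mu\Delta u+\gamma\varrho u+\nabla p=f,\quad \div u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
describes the velocity $u$ and the pressure $p$ of a slow flow with viscosity $\mu$ and density $\varrho$ in a bounded Lipschitz domain $\Omega\subset\R^d$, $d\in\{2,3\}$.
It is the Stokes problem if $\gamma=0$, and the generalized Stokes problem of an implicit time step if $\gamma>0$.
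Taylor-Hood elements turn it into an indefinite linear system
\begin{equation}
\label{eqn:system}
 \vr K\vr x=\vr b,\qquad
 \vr K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\quad
 \vr x=\begin{pmatrix}\vr u\\\vr p\end{pmatrix},
\end{equation}
whose block $A$ is symmetric and positive definite (spd).

Following Hackbusch \cite{Hackbusch}, multigrid methods for \eqref{eqn:system} are usually analyzed by means of an \emph{approximation property} and a \emph{smoothing property}.
The first goes back to Verf\"urth \cite{VerfuerthMG}; see \cite{Takacs} for a version that is robust in $\gamma$.
The second is known for several families of smoothers \cite{VerfuerthMG,BraessSarazin,SZ,Drzisga}.
We are concerned with the symmetric inexact Uzawa iteration \cite{BWY}
\begin{equation}
\label{eqn:smoother}
 \vr x^{j+1}=\vr x^j+\hat{\vr K}^{-1}(\vr b-\vr K\vr x^j),\qquad
 \hat{\vr K}=\begin{pmatrix}\hat A&B^T\\B&\tilde S-\hat S\end{pmatrix},\quad
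 \tilde S=B\hat A^{-1}B^T,
\end{equation}
with spd matrices $\hat A$ and $\hat S$.
Sch\"oberl and Zulehner \cite{SZ} established an abstract smoothing estimate for it under the conditions
\begin{equation}
\label{eqn:spectral}
 \hat A\ge A\quad\text{and}\quad\hat S\ge\tilde S.
\end{equation}

Jodlbauer, Langer, Wick, and Zulehner \cite{JLWZ} obtained a matrix-free method by taking scaled Chebyshev-Jacobi polynomials for $\hat A^{-1}$ and $\hat S^{-1}$.\footnote{We refer throughout to the preprint version of \cite{JLWZ} from May 2022. Iteration \eqref{eqn:smoother} is its formula (29), the form of the smoother that is analyzed there.}
Since the diagonal of $\tilde S$ is costly, they use in its place one of
\begin{equation}
\label{eqn:diagonals}
 D_d=\diag(BD_A^{-1}B^T),\qquad D_{loc},\qquad D_p=\diag(M_p).
\end{equation}
Here $D_A=\diag(A)$, $M_p$ is the pressure mass matrix, and $D_{loc}$ is assembled from the elementwise counterparts of $D_d$.
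Their main result is the smoothing property with rate $O(1/\sqrt m)$ for $m$ steps and each of these choices, together with the resulting multigrid convergence.
Two substantial results enter the proof.
One is the estimate from \cite{SZ}, which rests on a special factorization of a transformed iteration matrix and a Reusken-type bound for its powers; see also \cite{Drzisga}.
The other is a pair of inf-sup conditions of Bercovier-Pironneau type \cite{BP}, a global one for $D_d$ and a local one for $D_{loc}$, which are proved in the companion paper \cite{Zulehner}.

In this paper, we prove the smoothing property without either of them.
First, testing one step of \eqref{eqn:smoother} with $(\vr u,-\vr p)$ gives an energy identity, and summing this identity gives the rate $1/\sqrt m$.
Second, up to level-independent constants,
\[
 BA^{-1}B^T\ \lesssim\ D_d\ \le\ D_{loc}\ \lesssim\ D_p .
\]
Apart from scaling, this chain needs only the Cauchy-Schwarz inequality and the fact that a constant vector field has no divergence.
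In \cite{JLWZ}, the matrices $D_d$ and $D_{loc}$ are bounded from below by $D_p$, and this is what calls for the inf-sup conditions.
We compare them with the Schur complement directly.
As a consequence, the smoothing property also holds on general trilinear hexahedral meshes, as long as the matrices \eqref{eqn:diagonals} are invertible.
For inf-sup stable discretizations, the energy identity also yields a uniform bound for the powers of the smoother.
The perturbation argument for the W-cycle needs such a bound, which is not discussed in \cite{JLWZ}.

The energy argument is borrowed from optimization.
It is the proof of the residual bound of Br\'ezis and Lions \cite[Proposition~8]{BrezisLions} for the proximal point method; see \cite{GuYang} for the sharp constant.
Primal-dual iterations are read as proximal point methods in \cite{HeYuan}, and with a semidefinite metric in \cite{Bredies}.
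The sign change in the second block row is a standard device \cite{BGL}, and the metric that we use occurs already in \cite{SZ,Drzisga}.
Our contribution is the use of this argument for the smoothing property, together with the chain above.
For the remaining steps we give short versions of known proofs, so that only textbook facts are quoted.

Section~\ref{sec:fem} fixes the discretization and the assumptions.
The main theorem is stated and proved in Section~\ref{sec:mg}, and Section~\ref{sec:conclusions} discusses its limits.
Appendix~\ref{app} verifies the stability assumption for meshes of convex quadrilaterals or parallelepipeds under a mild condition at the boundary.

\section{Mixed Variational Formulation and Discretization}
\label{sec:fem}

We write $\lesssim$ for an inequality between numbers or symmetric matrices that holds up to a constant factor, and $\sim$ if it holds in both directions.
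Unless stated otherwise, the factor depends only on $\Omega$, the coefficients, the coarsest mesh, and the finite element degree.
The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\vr x\|_M^2=(M\vr x,\vr x)$ for positive semidefinite $M$.

Let $V=H_0^1(\Omega)^d$, let $Q=L^2(\Omega)/\R$ with $\|q\|_Q=\min_{t\in\R}\|q-t\|_{L^2(\Omega)}$, and let $Y=V\times Q$.
We set
\[
 a(u,v)=\int_\Omega(\mu\,\nabla u:\nabla v+\gamma\varrho\,u\cdot v)\,dx,\qquad
 b(v,q)=-\int_\Omega q\,\div v\,dx .
\]
The coefficients $\mu$ and $\varrho$ may vary between positive bounds, and the gradients in $a$ may be replaced by their symmetric parts.
In either case $a(v,v)\sim\|v\|_V^2$, by the inequalities of Friedrichs and Korn.
The weak form of \eqref{eqn:Stokes} asks for $(u,p)\in Y$ with
\begin{equation}
\label{eqn:weak}
 \mathcal B((u,p),(v,q)):=a(u,v)+b(v,p)+b(u,q)=\int_\Omega f\cdot v\,dx\quad\text{for all }(v,q)\in Y.
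\end{equation}
The form $\mathcal B$ is symmetric and bounded, and \eqref{eqn:weak} has a unique solution \cite{GR}.

Let $\mathcal T_0$ be a conforming mesh of $\Omega$ with elements $\tau=T_\tau((0,1)^d)$, where $T_\tau$ is a bilinear or trilinear diffeomorphism of the closed reference element.
Uniform refinement produces shape regular, quasi-uniform meshes $\mathcal T_\ell$, $\ell=0,\dots,L$, of sizes $h_\ell\sim2^{-\ell}$.
For $k\ge2$, let $V_\ell\subset V$ and $\bar Q_\ell$ consist of the continuous functions whose pull-backs under all $T_\tau$ belong to $\mathcal Q_k^d$ and $\mathcal Q_{k-1}$, respectively.
As usual, $\mathcal Q_k$ is the space of polynomials of degree at most $k$ in each variable.
The spaces $Y_\ell=V_\ell\times(\bar Q_\ell/\R)$ are nested.
We drop the index $\ell$ when only one level is involved.

The nodal bases $\{\phi_j\}$ of $V_\ell$ and $\{\psi_i\}$ of $\bar Q_\ell$ give \eqref{eqn:system} with $A_{ij}=a(\phi_j,\phi_i)$ and $B_{ij}=b(\phi_j,\psi_i)$.
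Let $A^\tau_{ij}$ and $B^\tau_{ij}$ be the contributions of an element $\tau$ to these integrals. Then
\begin{equation}
\label{eqn:entries}
 (D_d)_{ii}=\sum_j\frac{B_{ij}^2}{A_{jj}},\qquad
 (D_{loc})_{ii}=\sum_j\ \sum_{\tau\subset\operatorname{supp}\phi_j}\frac{(B^\tau_{ij})^2}{A^\tau_{jj}} .
\end{equation}
(Nothing below changes if the shape functions of the Dirichlet nodes are kept in $D_{loc}$.)
For $v\in V_\ell$ and $q\in\bar Q_\ell$ with coefficient vectors $\vr v$ and $\vr q$, transformation to the reference element gives the standard estimates
\begin{gather}
 \|v\|_{L^2(\Omega)}^2\sim h^d\|\vr v\|^2,\qquad \|q\|_{L^2(\Omega)}^2\sim h^d\|\vr q\|^2,\label{eqn:mass}\\
 h^d\|\nabla v\|_{L^\infty(\tau)}^2\lesssim\|\nabla v\|_{L^2(\tau)}^2\lesssim h^{-2}\|v\|_{L^2(\tau)}^2,\label{eqn:inverse}\\
 A^\tau_{jj}\sim h^{d-2},\qquad |B^\tau_{ij}|\lesssim h^{d-1}\qquad\text{for }\tau\subset\operatorname{supp}\phi_j.\label{eqn:local}
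\end{gather}
In particular,
\begin{equation}
\label{eqn:scaling}
 A\lesssim h^{d-2}I\sim D_A\quad\text{and}\quad D_p\sim h^dI.
\end{equation}

As in \cite{JLWZ}, multigrid convergence requires stability and regularity.
\begin{description}
\item[(A1)] On all levels, $\displaystyle\|q\|_Q\lesssim\sup_{0\ne v\in V_\ell}\frac{b(v,q)}{\|v\|_V}$ for all $q\in\bar Q_\ell$.
\item[(A2)] For $f\in L^2(\Omega)^d$, the solution of \eqref{eqn:weak} satisfies $\|u\|_{H^2(\Omega)}+\|\nabla p\|_{L^2(\Omega)}\lesssim\|f\|_{L^2(\Omega)}$.
\end{description}
By Brezzi's theorem \cite{GR}, (A1) and the ellipticity of $a$ imply
\begin{equation}
\label{eqn:stable}
 \|y\|_Y\lesssim\sup_{0\ne x\in Y_\ell}\frac{\mathcal B(y,x)}{\|x\|_Y}\quad\text{for all }y\in Y_\ell .
\end{equation}

\section{Matrix-free Geometric Multigrid Solvers}
\label{sec:mg}

\subsection{Multigrid Algorithm and Main Result}

We begin with the smoother of \cite[Algorithm~2]{JLWZ}.
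Let $M\ne0$ be symmetric and positive semidefinite, let $D$ be spd, and let $n\in\mathbb N_0$.
With the Chebyshev polynomial $C_{n+1}$ of the first kind, put
\[
 \beta=\lambda_{\max}(D^{-1}M),\quad
 \delta=\frac1{C_{n+1}(3)},\quad
 r(t)=\delta\,C_{n+1}(3-4t),\quad
 s(t)=\frac{1-r(t)}{(1+\delta)\,t}.
\]
Then $s$ is a polynomial of degree $n$, and
\begin{equation}
\label{eqn:cheb}
 \hat M^{-1}=s\big((\beta D)^{-1}M\big)\,(\beta D)^{-1}
\end{equation}
is the Chebyshev-Jacobi preconditioner for the interval $[\beta/2,\beta]$, scaled by $(1+\delta)^{-1}$.
The matrix $\hat A$ arises from $(M,D,n)=(A,D_A,k_A)$.
The matrix $\hat S$ arises from $(\tilde S,\tilde D,k_S)$, where $\tilde D$ is any of the matrices \eqref{eqn:diagonals}.
For all three choices to be defined, we suppose that no row of $B$ vanishes.
This is automatic under (A1), because no $\psi_i$ is constant.
The iteration matrix of \eqref{eqn:smoother} is $\vr S=\vr I-\hat{\vr K}^{-1}\vr K$.

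A cycle on level $\ell\ge1$ consists of $m_\ell\ge1$ smoothing steps, a coarse grid correction by $\nu$ cycles on level $\ell-1$ started from zero, and $m_\ell'\ge0$ further smoothing steps.
Prolongation is the embedding, restriction is its transpose, and the problem on level $0$ is solved exactly.
Constant pressures are annihilated by $\vr K_\ell$ and fixed by $\vr S_\ell$, so $\vr S_\ell$ induces an operator $S_\ell$ on $Y_\ell$.
Under (A1), let $R_\ell\colon Y_\ell\to Y_{\ell-1}$ be the Ritz projection, given by $\mathcal B(y-R_\ell y,x)=0$ for all $x\in Y_{\ell-1}$.
One cycle multiplies the error by
\begin{equation}
\label{eqn:recursion}
 M_\ell=S_\ell^{m_\ell'}\big(I-R_\ell+M_{\ell-1}^\nu R_\ell\big)S_\ell^{m_\ell},\qquad M_0=0 .
\end{equation}
The two-grid method is obtained by omitting the term with $M_{\ell-1}$.

We use the norms of \cite{JLWZ}. For a coefficient vector $\vr y=(\vr v,\vr q)$ and for $y=(v,q)\in Y_\ell$, they are
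\begin{gather*}
 \|\vr y\|_{X_\ell}^2=h_\ell^{d-2}\|\vr v\|^2+h_\ell^d\|\vr q\|^2,\\
 \|y\|_{0,\ell}^2=h_\ell^{-2}\|v\|_{L^2(\Omega)}^2+\|q\|_Q^2,\qquad
 \|y\|_{2,\ell}=\sup_{0\ne x\in Y_\ell}\frac{\mathcal B(y,x)}{\|x\|_{0,\ell}} .
\end{gather*}
The operator norm induced by $\|\cdot\|_{0,\ell}$ carries the same symbol. By \eqref{eqn:mass},
\begin{equation}
\label{eqn:norms}
 \|y\|_{0,\ell}\sim\min\{\|\vr y\|_{X_\ell}:\vr y\text{ represents }y\}.
\end{equation}

\begin{Theorem}
\label{thm:main}
Let $k\ge2$, $k_A,k_S\in\mathbb N_0$, and $\tilde D\in\{D_d,D_{loc},D_p\}$, and let no row of $B$ vanish.
\begin{enumerate}
\item[(a)] The smoothing property
\[
 \|\vr K_\ell\vr S_\ell^m\|_{L(X_\ell,X_\ell^*)}\le\frac{c}{\sqrt m}\quad\text{for all }m\ge1
\]
holds with a constant $c$ independent of $\ell$, $m$, $k_A$, and $k_S$.
\item[(b)] Under (A1) and (A2), the two-grid method without post-smoothing satisfies
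\[
 \|(I-R_\ell)S_\ell^m\|_{0,\ell}\le\frac{c}{\sqrt m},
\]
again with $c$ independent of $\ell$, $m$, $k_A$, and $k_S$.
\item[(c)] Under (A1) and (A2), there is a constant $c_*\ge1$ with the following properties. It may depend on $k_A$ and $k_S$, but not on the levels or the numbers of smoothing steps. For arbitrary $m_\ell'\ge0$, the two-grid operator has norm at most $c_*/\sqrt{m_\ell}$. Moreover,
\[
 \|M_\ell\|_{0,\ell}\le\frac{2c_*}{\sqrt{m_\ell}}\le\frac12,\qquad \ell=1,\dots,L,
\]
for the W-cycle ($\nu=2$) with $m_\ell=m\ge16c_*^4$, and for the generalized V-cycle ($\nu=1$) with $m_L\ge16c_*^2$ and $m_{\ell-1}\ge4c_*^2m_\ell$.
\end{enumerate}
\end{Theorem}

\subsection{Approximation Property}

The following estimate is Verf\"urth's \cite{VerfuerthMG}. We obtain it by using the Aubin-Nitsche bound twice.

\begin{Lemma}
\label{lem:approx}
Under (A1) and (A2), $\|(I-R_\ell)y\|_{0,\ell}\lesssim\|y\|_{2,\ell}$ for all $y\in Y_\ell$.
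\end{Lemma}

\begin{proof}
Let $P=I-R_\ell$ and $x\in Y_\ell$. Estimate \eqref{eqn:stable} on level $\ell-1$ gives $\|Px\|_Y\lesssim\|x\|_Y$.
Let $w$ be the velocity part of $Px$, and let $\xi\in Y$ solve \eqref{eqn:weak} with $f=w$.
By (A2) and standard interpolation, some $\xi'\in Y_{\ell-1}$ satisfies $\|\xi-\xi'\|_Y\lesssim h_\ell\|w\|_{L^2(\Omega)}$. Hence
\[
 \|w\|_{L^2(\Omega)}^2=\mathcal B(\xi-\xi',Px)\lesssim h_\ell\|w\|_{L^2(\Omega)}\|x\|_Y,
\]
and so $\|Px\|_{0,\ell}\lesssim\|x\|_Y$.
Since $P^2=P$ and $\mathcal B(Py,x)=\mathcal B(Py,Px)=\mathcal B(y,Px)$, this bound and \eqref{eqn:stable} yield
\[
 \|Py\|_{0,\ell}\lesssim\|Py\|_Y\lesssim\sup_{0\ne x\in Y_\ell}\frac{\mathcal B(y,Px)}{\|x\|_Y}\lesssim\|y\|_{2,\ell}.\qedhere
\]
\end{proof}

\subsection{Matrix-free Smoothers and Smoothing Property}

Neither (A1) nor (A2) is used in this subsection.

\subsubsection{Scaled Chebyshev-Jacobi Smoothers}

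The first lemma is a variant of \cite[Lemma~1]{JLWZ} with an additional lower bound.

\begin{Lemma}
\label{lem:cheb}
Formula \eqref{eqn:cheb} defines an spd matrix $\hat M$ with
\[
 M\le\hat M\quad\text{and}\quad\frac{\beta}{2(n+1)}\,D\le\hat M\le2\beta D .
\]
\end{Lemma}

\begin{proof}
After a congruence transformation, $\beta D=I$ and $M$ is diagonal with entries in $[0,1]$.
So it suffices to show $ts(t)\le1$ and $\frac12\le s(t)\le2(n+1)$ for $0<t\le1$. Note that $\delta\le\frac13$.
If $t\ge\frac12$, then $|r(t)|\le\delta$, so $\frac12\le ts(t)\le1$, and the claims follow.
If $t\le\frac12$, write $r(t)=\prod_{j=0}^n(1-t/t_j)$ with the zeros $t_j\in(\frac12,1)$ of $r$.
Each factor lies in $[1-2t,1-t]\subset[0,1]$.
Hence $\max\{0,1-2(n+1)t\}\le r(t)\le1-t$, and the claims follow again.
\end{proof}

The next lemma treats the three diagonals at once.

\begin{Lemma}
\label{lem:chain}
We have $BA^{-1}B^T\lesssim D_d\le D_{loc}\lesssim D_p$.
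\end{Lemma}

\begin{proof}
Let $v\in V_\ell$ and $\omega_i=\operatorname{supp}\psi_i$.
Pick a point $x_i\in\omega_i$, on $\partial\Omega$ if possible.
Then $v-v(x_i)$ vanishes on $\omega_i\cap\partial\Omega$. Therefore
\[
 v-v(x_i)=\sum\nolimits_jw_j\phi_j\quad\text{on }\omega_i,
\]
where the sum runs over the boundedly many $\phi_j$ with node in $\omega_i$.
Any two points of $\omega_i$ are joined in $\omega_i$ by a path of length $\lesssim h$, so \eqref{eqn:inverse} and \eqref{eqn:scaling} give
\[
 A_{jj}w_j^2\lesssim h^d\|\nabla v\|_{L^\infty(\omega_i)}^2\lesssim\|\nabla v\|_{L^2(\omega_i)}^2 .
\]
Subtracting a constant does not change the divergence. By the Cauchy-Schwarz inequality,
\[
 b(v,\psi_i)^2=\Big(\sum\nolimits_jB_{ij}w_j\Big)^2\le(D_d)_{ii}\sum\nolimits_jA_{jj}w_j^2\lesssim(D_d)_{ii}\,\|\nabla v\|_{L^2(\omega_i)}^2 .
\]
The patches $\omega_i$ have bounded overlap. Hence $(B\vr v,\vr q)=\sum_iq_i\,b(v,\psi_i)\lesssim\|\vr q\|_{D_d}\|\vr v\|_A$ for all $\vr q$, and the choice $\vr v=A^{-1}B^T\vr q$ proves the first inequality.

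In view of \eqref{eqn:entries}, the second one is the Cauchy-Schwarz inequality
\[
 \frac{\big(\sum_\tau B^\tau_{ij}\big)^2}{\sum_\tau A^\tau_{jj}}\le\sum_\tau\frac{(B^\tau_{ij})^2}{A^\tau_{jj}},
\]
with sums over $\tau\subset\operatorname{supp}\phi_j$.
Finally, $(D_{loc})_{ii}$ has a bounded number of nonzero terms, and each is $\lesssim h^d\sim(D_p)_{ii}$ by \eqref{eqn:local}.
\end{proof}

\subsubsection{Smoothing Property}

Lemma~\ref{lem:cheb} guarantees \eqref{eqn:spectral}. Thus the matrices
\[
 \vr E=\begin{pmatrix}\hat A-A&0\\0&\hat S-\tilde S\end{pmatrix}\quad\text{and}\quad
 \vr H=\begin{pmatrix}\hat A&0\\0&\hat S\end{pmatrix}
\]
satisfy $0\le\vr E\le\vr H$. The second estimate in the following lemma is needed only for Theorem~\ref{thm:main}(c).

\begin{Lemma}
\label{lem:energy}
Let $\hat A$ and $\hat S$ be any spd matrices with \eqref{eqn:spectral}. Then, for all vectors $\vr x,\vr z$ and all $m\ge1$,
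\[
 (\vr K\vr S^m\vr x,\vr z)\le\frac1{\sqrt m}\,\|\vr x\|_{\vr E}\|\vr z\|_{\vr E}
 \qquad\text{and}\qquad
 \|\vr S\vr x\|_{\vr H}\le\|\vr x\|_{\vr E}.
\]
\end{Lemma}

\begin{proof}
Let $\vr J$ change the sign of the pressure part, so that $\hat{\vr K}-\vr K=\vr J\vr E$.
For $\vr y=(\vr u,\vr p)=\vr S\vr x$ we have $\hat{\vr K}(\vr x-\vr y)=\vr K\vr x$, that is,
\begin{equation}
\label{eqn:step}
 \vr K\vr y=\vr J\vr E(\vr x-\vr y).
\end{equation}
We test with $\vr J\vr y=(\vr u,-\vr p)$. The terms with $B$ cancel, and $\|\vr u\|_A^2=(\vr E(\vr x-\vr y),\vr y)$ remains. This is the energy identity
\begin{equation}
\label{eqn:energy}
 \|\vr x\|_{\vr E}^2=\|\vr y\|_{\vr E}^2+\|\vr x-\vr y\|_{\vr E}^2+2\|\vr u\|_A^2 .
\end{equation}
In particular, $\vr S$ does not increase $\|\cdot\|_{\vr E}$.
The differences $\vr d^j=\vr S^{j-1}\vr x-\vr S^j\vr x$ satisfy $\vr d^{j+1}=\vr S\vr d^j$. Summing \eqref{eqn:energy} over $m$ steps therefore gives
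\[
 m\,\|\vr d^m\|_{\vr E}^2\le\sum_{j=1}^m\|\vr d^j\|_{\vr E}^2\le\|\vr x\|_{\vr E}^2 .
\]
By \eqref{eqn:step}, $(\vr K\vr S^m\vr x,\vr z)=(\vr E\vr d^m,\vr J\vr z)\le\|\vr d^m\|_{\vr E}\|\vr z\|_{\vr E}$, which proves the first estimate.

For the second one, let $\vr w$ be the velocity part of $\vr x-\vr y$, and let $\vr v=\hat A^{-1}B^T\vr p$, so that $\|\vr v\|_{\hat A}=\|\vr p\|_{\tilde S}$. The first row of \eqref{eqn:step} shows that
\[
 \|\vr v\|_{\hat A}^2=(B^T\vr p,\vr v)=((\hat A-A)\vr w,\vr v)-(A\vr u,\vr v)
 \le\big(\|\vr w\|_{\hat A-A}^2+\|\vr u\|_A^2\big)^{1/2}\|\vr v\|_{\hat A}.
\]
Hence $\|\vr p\|_{\tilde S}^2\le\|\vr x-\vr y\|_{\vr E}^2+\|\vr u\|_A^2$, and \eqref{eqn:energy} gives
$\|\vr y\|_{\vr H}^2=\|\vr y\|_{\vr E}^2+\|\vr u\|_A^2+\|\vr p\|_{\tilde S}^2\le\|\vr x\|_{\vr E}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eqn:scaling}, $\hat A\ge A$, and Lemma~\ref{lem:chain},
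\[
 A\lesssim D_A\sim h^{d-2}I\quad\text{and}\quad\tilde S\le BA^{-1}B^T\lesssim\tilde D\lesssim h^dI .
\]
So $\beta\lesssim1$ for both blocks, and Lemma~\ref{lem:cheb} gives
\begin{equation}
\label{eqn:upper}
 \hat A\lesssim D_A\sim h^{d-2}I\quad\text{and}\quad\hat S\lesssim h^dI,
\end{equation}
uniformly in $k_A$ and $k_S$.
Thus $\|\cdot\|_{\vr E}\le\|\cdot\|_{\vr H}\lesssim\|\cdot\|_{X_\ell}$, and the first estimate of Lemma~\ref{lem:energy} implies the assertion.
\end{proof}

\begin{Remark}
In \cite{SZ,JLWZ}, the factor $1/\sqrt m$ appears as $\eta_0(m-1)=2^{1-m}\binom{m-1}{\lfloor m/2\rfloor}$.
The two have the same order, so the difference disappears in the constant $c$.
If desired, Reusken's argument \cite{Reusken} recovers this very factor.
Indeed, $\vr T=2\vr S-\vr I$ satisfies $\|\vr T\vr x\|_{\vr E}^2=\|\vr x\|_{\vr E}^2-4\|\vr u\|_A^2$, we have $\vr d^m=2^{-m}(\vr I-\vr T)(\vr I+\vr T)^{m-1}\vr x$, and the moduli of the coefficients of this polynomial in $\vr T$ add up to $\eta_0(m-1)$.
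\end{Remark}

\subsection{Multigrid Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Part (a) and \eqref{eqn:norms} give $\|S_\ell^my\|_{2,\ell}\lesssim m^{-1/2}\|y\|_{0,\ell}$. Now apply Lemma~\ref{lem:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
In this proof, constants may also depend on $k_A$ and $k_S$. We first reverse \eqref{eqn:upper}.
For diagonal $D$, the inequality $\beta D\ge M$ implies $\beta D\ge\diag(M)$.
So Lemma~\ref{lem:cheb}, \eqref{eqn:upper}, and Lemma~\ref{lem:chain} give
\[
 \hat A\gtrsim D_A\sim h^{d-2}I\quad\text{and}\quad
 \hat S\gtrsim\diag(\tilde S)\gtrsim D_d\gtrsim\diag(BA^{-1}B^T).
\]
By (A1) and \eqref{eqn:mass}, $(BA^{-1}B^T)_{ii}\gtrsim\|\psi_i\|_Q^2\gtrsim h^d$, since $\psi_i-t$ has a nodal value of modulus at least $\frac12$ for every $t\in\R$.
Hence $\|\cdot\|_{\vr H}\sim\|\cdot\|_{X_\ell}$.
By Lemma~\ref{lem:energy}, $\vr S$ does not increase $\|\cdot\|_{\vr H}$. With \eqref{eqn:norms} and part (b) we conclude that
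\[
 \|S_\ell^m\|_{0,\ell}\lesssim1\quad\text{and}\quad\|R_\ell S_\ell^m\|_{0,\ell}\lesssim1\qquad\text{for all }m\ge1 .
\]

The rest is the usual perturbation argument \cite{Hackbusch}.
The norms $\|\cdot\|_{0,\ell}$ and $\|\cdot\|_{0,\ell-1}$ are uniformly equivalent on $Y_{\ell-1}$. So \eqref{eqn:recursion} and part (b) give a constant $c_*\ge1$ with
\[
 \|M_\ell\|_{0,\ell}\le c_*\big(m_\ell^{-1/2}+\|M_{\ell-1}\|_{0,\ell-1}^\nu\big).
\]
The last term is absent for the two-grid method and for $\ell=1$.
If $\|M_{\ell-1}\|_{0,\ell-1}\le2c_*m_{\ell-1}^{-1/2}$, then this term is at most $m_\ell^{-1/2}$ for both cycles, by the conditions on the numbers of smoothing steps.
Induction on $\ell$ completes the proof.
\end{proof}

\section{Conclusions and Outlook}
\label{sec:conclusions}

The smoothing property of the smoothers from \cite{JLWZ} follows from the energy identity \eqref{eqn:energy}, the chain in Lemma~\ref{lem:chain}, and a scalar bound for Chebyshev polynomials.
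Stability and regularity enter only when one passes to multigrid convergence, and then the classical inf-sup condition suffices.

As in \cite{JLWZ}, the number of smoothing steps has to be sufficiently large, the constants may depend on $\gamma$, and the V-cycle with a fixed number of steps is not covered.
No growth factor is specified there for the generalized V-cycle.
Ours may be large, so we make no claim about the cost of that cycle.
Since Lemma~\ref{lem:energy} is purely algebraic, it would be natural to combine it with the parameter-dependent norms of \cite{Takacs} and to ask which of the three diagonals lead to robustness in $\gamma$.

\appendix

\section{Discrete inf-sup Conditions}
\label{app}

For completeness, we verify (A1). Let $\mathcal T_h$ be a conforming and shape regular mesh, not necessarily quasi-uniform, with element diameters $h_\tau$ and spaces $V_h$ and $\bar Q_h$ as in Section~\ref{sec:fem}.
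Constants now depend on $\Omega$, $k$, and the shape regularity. We assume:
\begin{description}
\item[(M)] Every element is a convex quadrilateral ($d=2$) or a parallelepiped ($d=3$). In each of the $d$ reference directions, it has an edge that is not contained in $\partial\Omega$.
\end{description}
The second requirement holds if every element has a vertex in $\Omega$, as is assumed in \cite{Zulehner}. In particular, it holds after one uniform refinement.

Besides (A1), the next theorem contains the two Bercovier-Pironneau conditions used in \cite{JLWZ}. We do not need them, but they come at no extra cost.
The proof follows Zulehner \cite{Zulehner}, with a closed formula in place of his node-by-node construction.
The use of Gauss-Lobatto quadrature is as in Stenberg \cite{Stenberg}, and the last step is Verf\"urth's \cite{VerfuerthLBB}.

\begin{Theorem}
\label{thm:infsup}
Let $k\ge2$, assume (M), and put $b_\tau(v,q)=-\int_\tau q\div v\,dx$. For all $q\in\bar Q_h$ and $\tau\in\mathcal T_h$,
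\[
 \sup_v\frac{b(v,q)}{\|v\|_V}\gtrsim\|q\|_Q,\qquad
 \sup_v\frac{b(v,q)}{\|v\|_{L^2(\Omega)}}\gtrsim\|\nabla q\|_{L^2(\Omega)},\qquad
 \sup_v\frac{b_\tau(v,q)}{\|v\|_{L^2(\tau)}}\gtrsim\|\nabla q\|_{L^2(\tau)},
\]
where the suprema are taken over all $v\in V_h$ with nonzero denominator.
\end{Theorem}

\begin{proof}
On each element put $\hat q=q\circ T_\tau$, and define a vector field $w$ by
\[
 w\circ T_\tau=\sum_{i=1}^d\hat x_i(1-\hat x_i)\,\partial_i\hat q\ \partial_iT_\tau .
 \qquad\text{Then}\qquad
 (w\cdot\nabla q)\circ T_\tau=\sum_{i=1}^d\hat x_i(1-\hat x_i)(\partial_i\hat q)^2
\]
by the chain rule.
On a face, an edge, or a vertex, only the tangential directions $i$ contribute to $w$, and their sum is invariant under permutations and reflections of the coordinates.
So $w$ is continuous, and tangential on element boundaries.

As nodes we take the images $x$ of the tensor product Gauss-Lobatto points, $k+1$ per direction.
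Let $h_x$ be the largest $h_\tau$ with $x\in\bar\tau$, so that $h_x\sim h_\tau$ for all such $\tau$.
For $\kappa\in\{0,2\}$, let $v\in V_h$ have the value $h_x^{-\kappa}w(x)$ at each node $x\in\Omega$.
The faces are flat, so $v$ is also tangential on $\partial\tau$, and $b_\tau(v,q)=\int_\tau v\cdot\nabla q\,dx$.
For bilinear $T_\tau$ in 2d and affine $T_\tau$ in 3d, the field $(\det T_\tau')(\nabla q)\circ T_\tau=\operatorname{cof}(T_\tau')\nabla\hat q$ belongs to $\mathcal Q_{k-1}^d$.
Thus the transformed integrand lies in $\mathcal Q_{2k-1}$, where the Gauss-Lobatto rule is exact. Its weights are positive, so
\[
 b_\tau(v,q)\sim h_\tau^{d-\kappa}\sum_{i=1}^d\ \sum_{\hat x}\hat x_i(1-\hat x_i)\,\partial_i\hat q(\hat x)^2,
\]
where $\hat x$ runs over the reference nodes with $T_\tau(\hat x)\in\Omega$.

Fix $i$. By (M), some edge of $\tau$ in direction $i$ has its relative interior in $\Omega$, and so do the faces that contain it.
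Hence the nodes in the inner sum include a tensor grid with the $k-1$ interior points in direction $i$ and $k$ points in each other direction.
This grid determines $\partial_i\hat q$, whose degrees in these directions are at most $k-2$ and $k-1$.
Equivalence of norms on the reference element and scaling now give
\[
 b_\tau(v,q)\gtrsim h_\tau^{2-\kappa}\|\nabla q\|_{L^2(\tau)}^2
 \quad\text{and}\quad
 \|v\|_{L^2(\tau)}\lesssim h_\tau^{2-\kappa}\|\nabla q\|_{L^2(\tau)} .
\]
For $\kappa=2$, this proves the third assertion and, after summation, the second.

Let $\Sigma$ be the first supremum, and let $N^2=\sum_\tau h_\tau^2\|\nabla q\|_{L^2(\tau)}^2$.
For $\kappa=0$, we get $b(v,q)\gtrsim N^2$ and, by the inverse inequality, $\|v\|_V\lesssim N$. Hence $N\lesssim\Sigma$.
The continuous inf-sup condition \cite{GR} provides $u\in V$ with $\|u\|_V=1$ and $\|q\|_Q\lesssim b(u,q)$.
Its Cl\'ement interpolant $u_h\in V_h$ satisfies $\|u_h\|_V^2+\sum_\tau h_\tau^{-2}\|u-u_h\|_{L^2(\tau)}^2\lesssim1$. Therefore
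\[
 \|q\|_Q\lesssim b(u_h,q)+\int_\Omega(u-u_h)\cdot\nabla q\,dx\lesssim\Sigma+N\lesssim\Sigma .\qedhere
\]
\end{proof}

\begin{Remark}
In \cite{JLWZ}, the element shapes are those of (M), and no element may have two opposite edges ($d=2$) or faces ($d=3$) on $\partial\Omega$.
For $d=2$, this is (M).
For $d=3$, it implies (M) if $\Omega$ is convex, which is the polyhedral case in which regularity is invoked there.

To see this, suppose that all four edges of $\tau$ with direction $t$ lie on $\partial\Omega$.
Two of them, $e$ and $e+s$, bound a face $F$ shared with another element $\tau'$.
Write $\bar\tau=F+[0,1]g$ and $\bar\tau'=F+[0,1]g'$.
Then $g+\lambda g'=\alpha s+\alpha't$ for some $\lambda>0$, and $\alpha\le0$ after possibly exchanging the two edges.
The outer normal $n$ of a supporting plane of $\Omega$ at the midpoint of $e$ satisfies $n\cdot t=0$ and $n\cdot g,\ n\cdot g',\ n\cdot s\le0$.
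This forces $n\cdot g=0$, hence $n\cdot s\ne0$ and $\alpha=0$.
The same argument then applies at $e+s$.
So the opposite faces $e+[0,1]g$ and $e+s+[0,1]g$ lie on $\partial\Omega$, a contradiction.

For nonconvex $\Omega\subset\R^3$, we prove Theorem~\ref{thm:infsup} only under (M). This does not restrict Theorem~\ref{thm:main}, which needs no mesh condition beyond those of Section~\ref{sec:fem}.
\end{Remark}

\end{document}
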